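# A cement for Ventcel and higher order interface conditions on non-conforming grids: optimal accuracy and convergence factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Robin cement of Japhet, Maday and Nataf to Ventcel and higher order symmetric interface conditions, using stabilized multipliers. The setting is a coercive second order problem on a fixed decomposition into convex polygons or polyhedra, with cross points. Each subdomain has its own quasi-uniform grid, and the degree of the elements and the ratio of the mesh sizes are arbitrary. When the tangential diffusion in the interface condition exceeds a fixed multiple of the coarser mesh size $h$, we prove well-posedness, an error estimate and a convergence factor for the Schwarz algorithm. Explicit conditions with $m$ auxiliary interface unknowns combine the optimal error $O(h^s)$, for piecewise $H^{1+s}$ solutions with $s$ above $1/2$ and at most the degree, with the factor $1-ch^{1/(4m+3)}$. If $m$ grows slowly, the factor becomes $1-c/|\log h|$. Two model problems show that neither factor can be improved in its class.

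## 1. Introduction

This paper analyzes optimized Schwarz methods for finite elements on non-conforming grids, when the interface conditions are of order two or more. Japhet, Maday and Nataf [14] treated conditions of order zero and named second order conditions as the aim of their programme.

Consider an elliptic equation $\mathcal Lu=f$ on a domain split into non-overlapping subdomains $\Omega^k$. Following Lions [20], one iterates
$$\mathcal Lu_k^{n+1}=f\ \text{ in }\Omega^k,\qquad (\partial_{\mathbf n_k}+\Lambda)u_k^{n+1}=(\partial_{\mathbf n_k}+\Lambda)u_\ell^{n}\ \text{ on }\partial\Omega^k\cap\partial\Omega^\ell .$$
The speed depends on the operator $\Lambda$. For two half-planes, Fourier analysis predicts $O(h^{-1/2})$ iterations for the best Robin operator $\Lambda=\alpha$, and $O(h^{-1/4})$ for the best Ventcel operator $\Lambda=\alpha-\beta\Delta_\Gamma$ [8]. Second order conditions are the basis of the OO2 method [18], and rational ones are used in [4]. For conforming discretizations, see [21] on general interfaces, [10] on cross points, and the survey [22].

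Grids generated independently can be coupled by the mortar method [3], which has polylogarithmic preconditioners [2], or by an augmented Lagrangian with a separate interface unknown [19]. The cement of [9, 14], later called NICEM, has neither a master side nor a common interface space. Each subdomain tests its Robin condition on its own grid. Finite volume counterparts are given in [1] and, for general interface conditions, in [24].

The finite element analysis [14, 15, 16] covers Robin conditions, with degree at most 13 in 2D and degree 1 in 3D. It proves convergence of the algorithm without a rate. Its error bound is optimal, without extra regularity, when $\alpha$ is of order $1/h$, a value for which Fourier analysis predicts $O(1/h)$ iterations. A Ventcel version was proposed in [17], with results described in [16] as preliminary, and second order cements are used in electromagnetics [23]. To our knowledge, optimal accuracy together with a convergence factor has not been proved for any such cement.

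The Robin proof meets two obstacles.

1. The energy estimate measures fluxes in the norm dual to $\Lambda$. The two grids give different discrete versions of this norm, so that the exchange may create energy.
2. The multiplier spaces of [14] are reduced near cross points. This leaves a term that is controlled only if $\Lambda$ is small compared with $1/h$ at the scale of the grid.

We show that the Ventcel term itself removes the first obstacle. By elliptic regularity on the interface, the energy created is at most $Ch/\beta$ times the energy dissipated in the subdomains. We remove the second by penalizing the distance from the multiplier to the reduced space, in the manner of Burman's projection stabilization [6]. The scheme therefore differs from those of [14, 17] at the boundary of each interface.

Theorems 1 and 2 give convergence and error estimates for a general class of symmetric operators with $\beta\ge Ch$. They hold in 2D and 3D, for every degree $M$ and every ratio of mesh sizes. Theorem 3 applies them to explicit conditions with $m$ auxiliary unknowns, where $m=0$ is a Ventcel condition with a variable zeroth order coefficient. Suppose the coefficients are piecewise smooth, $u$ is piecewise $H^{1+s}$ with $1/2<s\le M$, and the coarser grid on each interface has size about $h$. The results are then as follows.

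| $m$ | $\beta$ | iterations to gain a fixed factor | $H^1$ error |
|---|---|---|---|
| $0$ | $Ch$ | $O(h^{-1/3})$ | $O(h^s)$ |
| fixed | $Ch$ | $O(h^{-1/(4m+3)})$ | $O(h^s)$ |
| $\approx\lvert\log h\rvert/\log\lvert\log h\rvert$ | $Ch$ | $O(\lvert\log h\rvert)$ | $O(h^s)$ |
| fixed | $h^{(4m+3)/(4m+4)}$ | $O(h^{-1/(4m+4)})$ | $O(h^s)$ if the traces of $u$ are also in $H^{1+s}$ |

No relaxation or Krylov acceleration is used. The last line with $m=0$ is the Fourier prediction for Ventcel conditions. On model problems, Theorem 4 shows that the exponent $1/(4m+3)$ is the best one compatible with optimal accuracy. Theorem 5 shows that a cross point forces the logarithm.

The constants may depend on the decomposition, the coefficients and the degree. The equation may contain convection, but the first order tangential term of the OO2 conditions is not covered, nor is the case $\beta=0$.

## 2. The method and the iterative solver

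### 2.1. Continuous case

Let $\Omega\subset\mathbb R^d$, $d=2$ or $3$, be a polygon or polyhedron, decomposed into convex polygons or polyhedra $\Omega^1,\dots,\Omega^K$. Two closed subdomains meet, if at all, in a common vertex, edge or face. Such an intersection $\Gamma$ is an *interface* if it has dimension $d-1$. An interface has two *sides*, $\sigma=(k,\ell)$ and $\sigma'=(\ell,k)$. Whenever a side $\sigma$ appears, $k$ is its first index and $\Gamma$ is its interface. We write $\sigma\in k$ for the sides of $\Omega^k$.

On $\Gamma$, the $L^2$ product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, the $H^s$ norm is $\|\cdot\|_s$, and $\nabla,\Delta$ are tangential. Let
$$a_k(u,v)=\int_{\Omega^k}\Big(\nu\nabla u\cdot\nabla v+\tfrac12(v\,\mathbf b\cdot\nabla u-u\,\mathbf b\cdot\nabla v)+\eta uv\Big).$$
The coefficients are bounded, the matrix $\nu$ is uniformly positive definite, and $\eta\ge\eta_0>0$. For $f\in L^2(\Omega)$, let $u\in H^1_0(\Omega)$ solve $\sum_ka_k(u,v)=\int_\Omega fv$ for all $v\in H_0^1(\Omega)$.

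Let $H^1_*(\Omega^k)$ consist of the functions of $H^1(\Omega^k)$ that vanish on the faces contained in $\partial\Omega$. In the error analysis we assume that $u$ has fluxes $p_\sigma\in L^2(\Gamma)$, that is,
$$a_k(u,v)-\sum_{\sigma\in k}(p_\sigma,v)=\int_{\Omega^k}fv\quad\forall v\in H^1_*(\Omega^k),\qquad p_{\sigma'}=-p_\sigma. \tag{1}$$
If the coefficients are smooth on each closed subdomain and $u\in H^{1+s}(\Omega^k)$ for all $k$, with $s>1/2$, then (1) holds with $p_\sigma=(\nu\nabla u-\frac12\mathbf bu)\cdot\mathbf n_k\in H^{s-1/2}(\Gamma)$.

### 2.2. Discrete spaces

Each $\Omega^k$ has a shape regular, quasi-uniform simplicial mesh of size $h_k\le h_0$, where $h_0$ is a small fixed number. No relation between the meshes is assumed. We set
$$h_\sigma=h_k,\qquad h_\Gamma=\max(h_k,h_\ell).$$
Let $X^k\subset H^1_*(\Omega^k)$ be the space of continuous finite elements of degree $M\ge1$. Let $Y_\sigma$ be the space of continuous elements of degree $M$ on the mesh that $\Omega^k$ induces on $\Gamma$, without boundary condition. Let $\pi_\sigma$ be the $L^2$ projection onto $Y_\sigma$, and $Y_\sigma^0=Y_\sigma\cap H^1_0(\Gamma)$. We use freely the usual inverse and interpolation inequalities, and the $H^1$ stability of $\pi_\sigma$ on quasi-uniform meshes.

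We also need a mortar multiplier space $\tilde W_\sigma\subset L^2(\Gamma)$. With $N_\sigma$ the $L^2$ projection onto the orthogonal complement of $\tilde W_\sigma$, we require
$$\|\mu\|\le C\sup_{v\in Y^0_\sigma}\frac{(\mu,v)}{\|v\|}\quad\forall\mu\in\tilde W_\sigma,\qquad \|N_\sigma p\|\le Ch_\sigma^s\|p\|_s\quad(0\le s\le M). \tag{2}$$

**Lemma 1.** *Spaces satisfying (2) exist for $d=2,3$ and every $M$. For $d=2$ one may take those of [14], namely the functions of $Y_\sigma$ of degree at most $M-1$ on the two end intervals.*

Let $d_\Gamma(x)=\operatorname{dist}(x,\partial\Gamma)$ and
$$\|v\|_{1/2,h}^2=\|v\|_{1/2}^2+\int_\Gamma\frac{v^2}{d_\Gamma+h}.$$
For $h=0$ this is the norm of $H^{1/2}_{00}(\Gamma)$.

**Lemma 2.** *Let $v\in H^{1/2}(\Gamma)$. There is $V\in X^k$, vanishing on $\partial\Omega^k\setminus\Gamma$, such that*
$$\|V\|_{H^1(\Omega^k)}+h_\sigma^{-1/2}\|v-V\|\le C\|v\|_{1/2,h_\sigma}. \tag{3}$$
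*Moreover, for $0<h\le h_0$,*
$$\|v\|_{1/2,h}\le C|\log h|\,\|v\|_{1/2}. \tag{4}$$

Both lemmas are of a classical kind. They are proved in the appendices.

### 2.3. Interface operators

Let $\xi_i^2$, with $\xi_i\ge0$, be the eigenvalues of the Neumann Laplacian on $\Gamma$. Let $v_i$ be the coefficients of $v$ in an orthonormal eigenbasis, so that $\|v\|_{1/2}^2\simeq\sum_i(1+\xi_i)v_i^2$. Since $\Gamma$ is convex, every $v$ in the domain of this operator belongs to $H^2(\Gamma)$ [11, Theorem 3.2.1.3], and
$$|v|_{H^2(\Gamma)}\le C\|\Delta v\|. \tag{5}$$

On each interface we choose a symbol $\lambda$, a coefficient $\gamma(x)$ and a number $\beta_\Gamma>0$. For $v,w\in H^1(\Gamma)$ we set
$$\Lambda(v,w)=\sum_i\lambda(\xi_i)v_iw_i+(\gamma v,w),\qquad \|v\|_\Lambda^2=\Lambda(v,v).$$
Each side may work with its own approximation $\Lambda_\sigma$ of this bilinear form. We assume that there are $\kappa\ge1$ and $R\ge1$ such that, on every interface:

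* **(A1)** $\lambda(0)>0$, $\ \beta_\Gamma\xi^2\le\lambda(\xi)\le\kappa(h_\Gamma^{-1}+\beta_\Gamma\xi^2)$, and $0\le\gamma\le\kappa/(Rh_\Gamma)$.
* **(A2)** $\|v\|^2_{1/2,h_\Gamma}\le R\|v\|_\Lambda^2$ on $H^1(\Gamma)$. If $h_\sigma=h_\Gamma$, then $\|v\|_\Lambda^2\le R\|v\|_{1/2}^2$ on $Y_\sigma$.
* **(A3)** $|\Lambda_\sigma(v,w)-\Lambda(v,w)|\le\kappa\,(h_\Gamma/\beta_\Gamma)R^{-1}\|v\|_\Lambda\|w\|_\Lambda$ on $H^1(\Gamma)$.

If $\gamma=0$ and $\Lambda_\sigma=\Lambda$, any symbol satisfying (A1) is allowed, and (A2) merely defines $R$. Only the coarser grid appears in (A2). We put
$$\varepsilon=\max_\Gamma\,h_\Gamma/\beta_\Gamma$$
and assume $\varepsilon\le1$. From now on, $c$ and $C$ depend only on the decomposition, the bounds on the coefficients, $M$, the regularity of the meshes, the constants in (2), and $\kappa$.

### 2.4. Discrete problem and algorithm

A *state* is a family $U=(u_k,p_\sigma,t_\sigma)$ with $u_k\in X^k$ and $p_\sigma,t_\sigma\in Y_\sigma$. The discrete problem is to find a state such that, for all $k$ and $\sigma$,
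$$a_k(u_k,v)-\sum_{\sigma\in k}(p_\sigma,v)=\int_{\Omega^k}fv\qquad\forall v\in X^k, \tag{6}$$
$$t_\sigma=u_k+h_\sigma\pi_\sigma N_\sigma p_\sigma\qquad\text{on }\Gamma, \tag{7}$$
$$(p_\sigma+p_{\sigma'},\psi)+\Lambda_\sigma(t_\sigma-t_{\sigma'},\psi)=0\qquad\forall\psi\in Y_\sigma. \tag{8}$$
Equation (8) is the cement. Equation (7) is the stabilization. For the 2D spaces of [14], it corrects the trace of $u_k$ by a term of rank two.

In the Schwarz algorithm, $U^{n+1}$ satisfies (6), (7) and
$$(p^{n+1}_\sigma,\psi)+\Lambda_\sigma(t^{n+1}_\sigma,\psi)=-(p^n_{\sigma'},\psi)+\Lambda_\sigma(t^n_{\sigma'},\psi)\qquad\forall\psi\in Y_\sigma. \tag{9}$$
Each step consists of $K$ independent problems.

## 3. Numerical analysis

### 3.1. Well-posedness and convergence

We compare incoming and outgoing data, as in [20], in a norm adapted to $\Lambda$, as in [7, 12]. For an arbitrary state $U$, define the residuals of the homogeneous equations (6) and (7):
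$$F_k(v)=a_k(u_k,v)-\sum_{\sigma\in k}(p_\sigma,v),\qquad g_\sigma=t_\sigma-u_k-h_\sigma\pi_\sigma N_\sigma p_\sigma .$$
With $X^k$ normed by $H^1(\Omega^k)$, set
$$E=\sum_ka_k(u_k,u_k)+\sum_\sigma h_\sigma\|N_\sigma p_\sigma\|^2,\qquad D=\sum_k\|F_k\|^2_{(X^k)'}+\sum_\sigma h_\sigma^{-1}\|g_\sigma\|^2,$$
$$\|U\|_*^2=\sum_k\|u_k\|^2_{H^1(\Omega^k)}+\sum_\sigma\|p_\sigma\|^2_{H^{1/2}_{00}(\Gamma)'} .$$
Let $\zeta_\sigma\in H^1(\Gamma)$ solve
$$\Lambda(\zeta_\sigma,v)=(p_\sigma,v)\qquad\forall v\in H^1(\Gamma).$$
Let $z_\sigma$ be its $\Lambda$-orthogonal projection onto $Y_\sigma$, and $\delta_\sigma=\zeta_\sigma-z_\sigma$. The incoming and outgoing data, and their energies, are
$$q_\sigma=t_\sigma+z_\sigma\in Y_\sigma,\qquad o_\sigma=t_\sigma-\zeta_\sigma,$$
$$B=\sum_\sigma\|q_\sigma\|_\Lambda^2,\qquad O=\sum_\sigma\|o_\sigma\|_\Lambda^2,\qquad\Phi=\tfrac12(B+O).$$

**Lemma 3.** *For every state and every $v\in H^{1/2}(\Gamma)$,*
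$$h_\sigma\|p_\sigma\|^2+\|t_\sigma\|_{1/2}^2+\|U\|_*^2\le C(E+D), \tag{10}$$
$$|(p_\sigma,v)|\le C(E+D)^{1/2}\|v\|_{1/2,h_\sigma}, \tag{11}$$
$$\Big|\sum_\sigma(p_\sigma,t_\sigma)-E\Big|\le CD^{1/2}(E+D)^{1/2}. \tag{12}$$

The next lemma is the key step. The function $\delta_\sigma$ represents the part of the flux that its own grid does not see and the opposite grid may see.

**Lemma 4.** *For every state,*
$$\|\zeta_\sigma\|_\Lambda^2\le CR\,\frac{h_\Gamma}{h_\sigma}(E+D),\qquad\|\delta_\sigma\|_\Lambda^2\le C\varepsilon(E+D).$$

For two states $U$ and $U^+$, we mark the quantities of the second by a plus sign and set
$$J=\sum_\sigma\|q^+_\sigma-o_{\sigma'}\|_\Lambda^2,\qquad G=E+E^++J,\qquad\bar D=D+D^+,$$
$$T=\sum_\sigma\Big[(p_\sigma^++p_{\sigma'},q_\sigma^+)+\Lambda_\sigma(t_\sigma^+-t_{\sigma'},q_\sigma^+)\Big].$$
Thus $T=0$ if $U$ and $U^+$ are linked by (9).

**Lemma 5.** *There is $\varepsilon_0\in(0,1]$, with the same dependence as $C$, such that for $\varepsilon\le\varepsilon_0$ and any two states,*
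$$3E-CD\le B-O\le5E+CD, \tag{13}$$
$$\Phi+\Phi^+\le CR\,(G+\bar D), \tag{14}$$
$$\Phi^+-\Phi+\tfrac12G\le2T+C\bar D. \tag{15}$$

These lemmas yield the first main result.

**Theorem 1.** *Assume (2), (A1)–(A3) and $\varepsilon\le\varepsilon_0$. Then (6)–(8) has a unique solution $U_h$, and each step of the algorithm is uniquely solvable. For any initial state and all $n\ge1$,*
$$\Phi(U^{n+1}-U_h)\le\Big(1-\frac cR\Big)\Phi(U^n-U_h),\qquad\|U^n-U_h\|_*^2\le C\,\Phi(U^n-U_h).$$

**Proof of Lemma 3.** Extend $v\in Y_\sigma^0$ to $V\in X^k$ by setting all other nodal values to zero. Then $V$ vanishes on the other faces, and $\|V\|_{H^1(\Omega^k)}\le Ch_\sigma^{-1/2}\|v\|$. Hence
$$(p_\sigma,v)=a_k(u_k,V)-F_k(V)\le Ch_\sigma^{-1/2}(E+D)^{1/2}\|v\|.$$
We apply (2) to $\mu=p_\sigma-N_\sigma p_\sigma$ and use $h_\sigma\|N_\sigma p_\sigma\|^2\le E$. This gives the bound on $h_\sigma\|p_\sigma\|^2$. The bound on $t_\sigma$ follows from the trace theorem for $u_k$ and an inverse inequality for $t_\sigma-u_k=h_\sigma\pi_\sigma N_\sigma p_\sigma+g_\sigma$.

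For (11), take $V$ from Lemma 2 and write
$$(p_\sigma,v)=a_k(u_k,V)-F_k(V)+(p_\sigma,v-V).$$
Since $\|v\|_{1/2,h_\sigma}\le\|v\|_{1/2,0}$, (11) also completes the proof of (10). Finally, (12) follows from (10) and the identity
$$\sum_\sigma(p_\sigma,t_\sigma)=E-\sum_kF_k(u_k)+\sum_\sigma(p_\sigma,g_\sigma).\qquad\square$$

**Proof of Lemma 4.** By (A2),
$$\|v\|^2_{1/2,h_\sigma}\le\frac{h_\Gamma}{h_\sigma}\|v\|^2_{1/2,h_\Gamma}\le R\,\frac{h_\Gamma}{h_\sigma}\|v\|^2_\Lambda.$$
The first bound follows from (11), since $\|\zeta_\sigma\|_\Lambda^2=(p_\sigma,\zeta_\sigma)$. By (A1) it implies
$$\|\gamma\zeta_\sigma\|^2\le\|\gamma\|_{L^\infty}\|\zeta_\sigma\|_\Lambda^2\le Ch_\sigma^{-1}(E+D).$$
The equation for $\zeta_\sigma$ reads $\lambda(\xi_i)(\zeta_\sigma)_i=(p_\sigma-\gamma\zeta_\sigma)_i$, and $\lambda(\xi)\ge\beta_\Gamma\xi^2$. So $\zeta_\sigma$ lies in the domain of the Neumann Laplacian, and (10) gives
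$$\beta_\Gamma^2\|\Delta\zeta_\sigma\|^2\le\|p_\sigma-\gamma\zeta_\sigma\|^2\le Ch_\sigma^{-1}(E+D).$$
Assumption (A1) also gives
$$\beta_\Gamma\|\nabla v\|^2\le\|v\|_\Lambda^2\le2\kappa\big(h_\Gamma^{-1}\|v\|^2+\beta_\Gamma\|\nabla v\|^2\big). \tag{16}$$
We compare $z_\sigma$ with the Lagrange interpolant of $\zeta_\sigma$. Using (16), (5) and $h_\sigma\le h_\Gamma\le\beta_\Gamma$, we obtain
$$\|\delta_\sigma\|_\Lambda^2\le C\beta_\Gamma h_\sigma^2\,|\zeta_\sigma|^2_{H^2(\Gamma)}\le C\frac{h_\sigma}{\beta_\Gamma}(E+D).\qquad\square$$

**Proof of Lemma 5.** We have $\Lambda(t_\sigma,z_\sigma)=\Lambda(t_\sigma,\zeta_\sigma)=(p_\sigma,t_\sigma)$. Expanding the squares gives
$$B-O=4\sum_\sigma(p_\sigma,t_\sigma)-\sum_\sigma\|\delta_\sigma\|_\Lambda^2.$$
For small $\varepsilon$, (13) follows from (12), Young's inequality and Lemma 4. In the same way,
$$\sum_\sigma\|t_\sigma\|_\Lambda^2\le B-2\sum_\sigma(p_\sigma,t_\sigma)\le B+CD. \tag{17}$$

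On each interface, choose a side $\sigma$ with $h_\sigma=h_\Gamma$. For this side, (A2), (10) and Lemma 4 give
$$\|o_\sigma\|_\Lambda^2+\|q_\sigma^+\|_\Lambda^2\le CR(G+\bar D).$$
For the opposite side, which may be much finer, we use
$$\|o_{\sigma'}\|_\Lambda\le\|q_\sigma^+\|_\Lambda+J^{1/2},\qquad\|q^+_{\sigma'}\|_\Lambda\le\|o_\sigma\|_\Lambda+J^{1/2}.$$
Thus $O+B^+\le CR(G+\bar D)$. By (13), the same bound holds for $B$ and $O^+$. This is (14).

Let $T_0$ be the expression $T$ with $\Lambda$ in place of $\Lambda_\sigma$. Since $q_\sigma^+\in Y_\sigma$,
$$2T_0=2\sum_\sigma\Lambda(q_\sigma^+-o_{\sigma'},q_\sigma^+)=B^+-O+J.$$
By (A3), (17) and (14), we have $|T-T_0|\le C\varepsilon(G+\bar D)$. Applying (13) to both states, we find
$$\begin{aligned}\Phi^+-\Phi&=(B^+-O)-\tfrac12(B^+-O^+)-\tfrac12(B-O)\\&\le2T-J-\tfrac32(E+E^+)+C\varepsilon G+C\bar D.\end{aligned}$$
This is (15) when $C\varepsilon\le1/2$. $\square$

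**Proof of Theorem 1.** Both linear systems are square, so it suffices to prove uniqueness. By (10), a state with $E=D=0$ is zero.

If $U$ solves (6)–(8) with $f=0$, apply (15) with $U^+=U$. Then $T=\bar D=0$, so $E=0$. If $U^+$ results from one step with $f=0$ and $U=0$, then (15) gives $E^+=0$.

For $n\ge1$, the states $U=U^n-U_h$ and $U^+=U^{n+1}-U_h$ also satisfy $T=\bar D=0$. By (15) and (14),
$$\Phi^+\le\Phi-\tfrac12G\le(1-c/R)\Phi.$$
Finally, (13) gives $3E\le B\le2\Phi$, and (10) gives the last assertion. $\square$

### 3.2. Error estimates

In [14], the error is compared with a best fit that satisfies the coupling condition exactly, and the construction of this fit limits the degree to 13. Lemma 5 allows residuals, so the fit can be chosen separately on each side.

Write $U_h=(u_{h,k},p_{h,\sigma},t_{h,\sigma})$, let $u$ and $p_\sigma$ be the exact solution and its fluxes, and set
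$$\mathrm{err}^2=\sum_k\|u-u_{h,k}\|^2_{H^1(\Omega^k)}+\sum_\sigma\|p_\sigma-p_{h,\sigma}\|^2_{H^{1/2}_{00}(\Gamma)'}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that (1) holds and that $u|_\Gamma\in H^1(\Gamma)$ on every interface. Then $\mathrm{err}\le C\Theta$ for any choice of $v_k\in X^k$, where*
$$\begin{aligned}\Theta^2={}&\sum_k\|u-v_k\|^2_{H^1(\Omega^k)}+\sum_\sigma\Big(h_\sigma^{-1}\|u-v_k\|^2+\beta_\Gamma\|\nabla(u-v_k)\|^2\Big)\\&+\sum_\sigma h_\sigma\Big(\|p_\sigma-\pi_\sigma p_\sigma\|^2+\|N_\sigma p_\sigma\|^2\Big).\end{aligned}$$
*In particular, suppose that*
$$u\in H^{1+s}(\Omega^k),\quad p_\sigma\in H^{s-1/2}(\Gamma)\quad\text{for all }k,\sigma,\qquad\tfrac12<s\le M. \tag{18}$$
*Then*
$$\mathrm{err}^2\le C\sum_\sigma h_\sigma^{2s}\Big(\|u\|^2_{H^{1+s}(\Omega^k)}+\|p_\sigma\|^2_{s-1/2}+\frac{\beta_\Gamma}{h_\sigma}\|u\|^2_{H^{1+s}(\Omega^k)}\Big). \tag{19}$$
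*If $u|_\Gamma\in H^{1+s}(\Gamma)$, the last term in the parentheses can be replaced by $\beta_\Gamma\|u\|^2_{H^{1+s}(\Gamma)}$. The constants do not depend on $R$, on $\beta_\Gamma$, or on the ratios $h_k/h_\ell$.*

**Proof.** We apply Lemma 5 with both states equal to
$$\hat U=(\hat u_k,\hat p_\sigma,\hat t_\sigma)=(v_k,\pi_\sigma p_\sigma,\pi_\sigma u)-U_h.$$
All the derived quantities $q_\sigma,z_\sigma,D,G,\dots$ below refer to $\hat U$. By (1), (6) and (7), its residuals are
$$F_k(v)=a_k(v_k-u,v),\qquad g_\sigma=\pi_\sigma(u-v_k)-h_\sigma\pi_\sigma N_\sigma\pi_\sigma p_\sigma.$$
Hence $D\le C\Theta^2$.

Let $w_\sigma=u-\pi_\sigma u=(I-\pi_\sigma)(u-v_k)$. Since $\pi_\sigma w_\sigma=0$, we have $\|w_\sigma\|\le Ch_\sigma\|\nabla w_\sigma\|$. So (16) and the $H^1$ stability of $\pi_\sigma$ give $\|w_\sigma\|_\Lambda\le C\Theta$.

As $U_h$ satisfies (8), we have $T=T_1+T_2+T_3$, with
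$$T_1=\sum_\sigma(\pi_\sigma p_\sigma+\pi_{\sigma'}p_{\sigma'},q_\sigma),\qquad T_2=\sum_\sigma\Lambda(w_{\sigma'}-w_\sigma,q_\sigma),$$
$$T_3=\sum_\sigma(\Lambda_\sigma-\Lambda)(w_{\sigma'}-w_\sigma,q_\sigma).$$
By (A3) and (14), $|T_3|\le C\Theta(G+D)^{1/2}$.

A direct use of (14) in $T_1$ and $T_2$ would cost a factor $R^{1/2}$. To avoid it, we write
$$q_\sigma=(\hat t_{\sigma'}-z_{\sigma'})+y_\sigma,\qquad y_\sigma=q_\sigma-o_{\sigma'}-\delta_{\sigma'}.$$
The first summand belongs to $Y_{\sigma'}$. By the definition of $J$ and Lemma 4, $\|y_\sigma\|_\Lambda^2\le C(G+D)$.

Since $q_\sigma\in Y_\sigma$ and $p_\sigma=-p_{\sigma'}$,
$$T_1=\sum_\sigma(\pi_{\sigma'}p_{\sigma'}-p_{\sigma'},q_\sigma)=\sum_\sigma(\pi_{\sigma'}p_{\sigma'}-p_{\sigma'},\,y_\sigma-\pi_{\sigma'}y_\sigma).$$
Moreover $\|y_\sigma-\pi_{\sigma'}y_\sigma\|\le Ch_{\sigma'}\|\nabla y_\sigma\|\le Ch_{\sigma'}^{1/2}\|y_\sigma\|_\Lambda$. Thus $|T_1|\le C\Theta(G+D)^{1/2}$.

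Next, $q_{\sigma'}-q_\sigma=y_{\sigma'}-2z_\sigma$, and $\Lambda(w_\sigma,\zeta_\sigma)=(\hat p_\sigma,w_\sigma)=0$. Exchanging the two sides in the sum, we get
$$T_2=\sum_\sigma\Lambda(w_\sigma,q_{\sigma'}-q_\sigma)=\sum_\sigma\Lambda(w_\sigma,y_{\sigma'}+2\delta_\sigma).$$
Thus $|T_2|\le C\Theta(G+D)^{1/2}$ as well.

Inequality (15) now reads $G\le C\Theta(G+D)^{1/2}+CD$. Hence $G\le C\Theta^2$, and $\|\hat U\|_*\le C\Theta$ by (10). Since
$$(p_\sigma-\pi_\sigma p_\sigma,v)\le Ch_\sigma^{1/2}\|p_\sigma-\pi_\sigma p_\sigma\|\,\|v\|_{1/2},$$
the triangle inequality gives $\mathrm{err}\le C\Theta$.

For (19) and its variant, take for $v_k$ the Lagrange interpolant of $u$ and use (2). The trace of $v_k$ is the interpolant of $u|_\Gamma$, which belongs to $H^{s+1/2}(\Gamma)$ by the trace theorem, or to $H^{1+s}(\Gamma)$ under the additional assumption. $\square$

## 4. Choice of the interface conditions

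### 4.1. Ventcel and rational conditions

Fix an integer $m\ge0$, numbers $\beta_\Gamma\ge h_\Gamma$, and
$$r=\max_\Gamma\,\max\big\{2,\ \beta_\Gamma^{-1/(4m+3)},\ \beta_\Gamma/h_\Gamma,\ |\log h_\Gamma|\big\}.$$
On each interface take $\alpha=\beta_\Gamma^{-1}r^{-4m-2}$, $\omega_j=\beta_\Gamma^{-1}r^{1-4j}$, and
$$\lambda(\xi)=\alpha+\beta_\Gamma\xi^2+\sum_{j=1}^mr\omega_j\frac{\xi^2}{\xi^2+\omega_j^2},\qquad\gamma=\frac1{r(d_\Gamma+h_\Gamma)}. \tag{20}$$
Geometrically spaced poles are classical in the rational approximation of the square root; see [13]. The idea of a larger Robin coefficient at cross points appears in [10].

Each side discretizes the rational terms on its own grid:
$$\Lambda_\sigma(v,w)=((\alpha+\gamma)v,w)+\beta_\Gamma(\nabla v,\nabla w)+\sum_{j=1}^mr\omega_j\,(v-\varphi_{j,\sigma}(v),w). \tag{21}$$
Here the auxiliary unknown $\varphi_{j,\sigma}(v)\in Y_\sigma$ solves
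$$\langle\varphi_{j,\sigma}(v),\psi\rangle_j=\omega_j^2(v,\psi)\quad\forall\psi\in Y_\sigma,\qquad\langle\varphi,\psi\rangle_j=(\nabla\varphi,\nabla\psi)+\omega_j^2(\varphi,\psi).$$
The two grids interact only through mass and stiffness matrices.

**Theorem 3.** *The operators (20)–(21) satisfy (A1)–(A3) with $R=Cr$, where $C$ and $\kappa$ are independent of $m$, of the $\beta_\Gamma$ and of the mesh sizes. Assume (2), and put $h=\min_\Gamma h_\Gamma$ and $\bar h=\max_kh_k$. Then the algorithm contracts in the norm $\Phi^{1/2}$ with the following factors.*

1. *If $\beta_\Gamma=h_\Gamma/\varepsilon_0$ and $m$ is fixed, the factor is at most $1-c_mh^{1/(4m+3)}$. Under (18), $\mathrm{err}=O(\bar h^s)$.*
2. *If $\beta_\Gamma=h_\Gamma/\varepsilon_0$ and $4m\ge|\log h|/\log|\log h|$, the factor is at most $1-c/|\log h|$. Under (18), $\mathrm{err}=O(\bar h^s)$.*
3. *If $m$ is fixed, $\beta_\Gamma=h_\Gamma^{(4m+3)/(4m+4)}$ and $\bar h\le\varepsilon_0^{4m+4}$, the factor is at most $1-c_mh^{1/(4m+4)}$. If (18) holds and $u|_\Gamma\in H^{1+s}(\Gamma)$ on every interface, then $\mathrm{err}=O(\bar h^s)$.*

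**Proof.** We have $\alpha+\sum_jr\omega_j=\beta_\Gamma^{-1}\sum_{j=1}^{m+1}r^{2-4j}\le h_\Gamma^{-1}$ and $\gamma\le1/(rh_\Gamma)$. So (A1) holds as soon as $\kappa\ge\max(1,R/r)$.

For the first part of (A2), note that:

* $\alpha\ge\xi/r$ on $[0,r\alpha]$;
* the $j$th term of the sum in (20) is at least $\xi/(2r)$ on $[r^{-2}\omega_j,r^2\omega_j]$;
* $\beta_\Gamma\xi^2\ge\xi/r$ on $[1/(r\beta_\Gamma),\infty)$.

These intervals cover $[0,\infty)$, so $\lambda(\xi)\ge\xi/(2r)$. The term $r(\gamma v,v)$ controls both $\|v\|^2$ and the weighted part of $\|v\|^2_{1/2,h_\Gamma}$. Hence $\|v\|^2_{1/2,h_\Gamma}\le Cr\|v\|_\Lambda^2$.

For the second part, $\alpha\le r$ by the choice of $r$, and the sum in (20) is at most
$$r\xi\sum_j\min(\xi/\omega_j,\ \omega_j/\xi)\le3r\xi.$$
If $v\in Y_\sigma$ and $h_\sigma=h_\Gamma$, an inverse inequality and (4) give
$$\beta_\Gamma\|\nabla v\|^2+(\gamma v,v)\le C\Big(\frac{\beta_\Gamma}{h_\Gamma}+\frac{|\log h_\Gamma|^2}r\Big)\|v\|_{1/2}^2\le Cr\|v\|^2_{1/2}.$$
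This proves (A2) with $R=Cr$.

For (A3), let $\varphi_j(v)$ solve the auxiliary problem in $H^1(\Gamma)$. Substituting it for $\varphi_{j,\sigma}(v)$ in (21) gives $\Lambda$. With $e_j=\varphi_j-\varphi_{j,\sigma}$, Galerkin orthogonality yields
$$(\Lambda_\sigma-\Lambda)(v,w)=\sum_j\frac r{\omega_j}\langle e_j(v),e_j(w)\rangle_j,$$
which is a nonnegative symmetric form. We have $-\Delta\varphi_j(v)=\omega_j^2(v-\varphi_j(v))$ and $\omega_jh_\sigma\le1$. So (5) gives
$$\langle e_j(v),e_j(v)\rangle_j\le Ch_\sigma^2\omega_j^4\|v-\varphi_j(v)\|^2\le Ch_\sigma^2\omega_j^4\,(v-\varphi_j(v),v),$$
where the last step uses that $I-\varphi_j$ has its symbol in $[0,1]$. Summing over $j$, we obtain
$$(\Lambda_\sigma-\Lambda)(v,v)\le Ch_\sigma^2\omega_1^2\|v\|_\Lambda^2\le C(h_\Gamma/\beta_\Gamma)^2r^{-6}\|v\|_\Lambda^2.$$
The Cauchy–Schwarz inequality gives (A3).

Thus $\kappa$, and with it $\varepsilon_0$, is fixed before the $\beta_\Gamma$ are chosen. In the three cases $\varepsilon\le\varepsilon_0$, and $r$ is at most $C_mh^{-1/(4m+3)}$, $C|\log h|$ and $C_mh^{-1/(4m+4)}$ respectively. Theorem 1 gives the factors. Theorem 2 gives the errors, because $\beta_\Gamma h_\sigma^{2s-1}\le C\bar h^{2s}$ in the first two cases and $\beta_\Gamma\le1$ in the third. $\square$

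**Remark 1.** Ventcel conditions with constant coefficients are also covered. Take $\gamma=0$, $\Lambda_\sigma=\Lambda$ and $\lambda=\alpha+\beta_\Gamma\xi^2$, with $0<\alpha\le1/h_\Gamma$ and $\beta_\Gamma\ge h_\Gamma/\varepsilon_0$. By (4), Theorems 1 and 2 apply with
$$R=C\max_\Gamma\,\max\Big\{\alpha,\ \frac{\beta_\Gamma}{h_\Gamma},\ \frac{|\log h_\Gamma|^2}{\min(\alpha,\sqrt{\alpha\beta_\Gamma})}\Big\}.$$
This gives the exponents $1/3$ and $1/4$ up to logarithms.

### 4.2. Two subdomains: the exponent is sharp

Let $\Omega=(\mathbb R/\mathbb Z)\times(-1,1)$ be cut along $y=0$, with the operator $Id-\Delta$ and $M=1$. The upper half is meshed by squares of side $h$, with $1/h\in\mathbb N$, cut by parallel diagonals. The lower mesh is the image of the upper one under
$$(x,y)\mapsto(x+h/2,-y). \tag{22}$$
The interface has no boundary. We therefore take $\gamma=0$ and $\tilde W_\sigma=Y_\sigma$, so that $t_\sigma=u_k$. In (21) we now allow any $\alpha>0$, $\beta\ge0$ and $\omega_j>0$, and any weights $c_j\ge0$ in place of $r\omega_j$. All of these may depend on $h$.

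**Theorem 4.** *In this setting, suppose that (6)–(8) is uniquely solvable and that*
$$\sum_k\|u-u_{h,k}\|_{H^1(\Omega^k)}\le C_0h\|u\|_{H^2(\Omega)}\qquad\forall u\in H^2(\Omega)\cap H^1_0(\Omega).$$
*If $h$ is small enough in terms of $C_0$, then $\beta\le Ch$, and the spectral radius of the algorithm is at least $1-Ch^{1/(4m+3)}$. Here $C$ depends only on $C_0$ and $m$.*

**Proof.** Let $\xi$ be a positive multiple of $2\pi$ with $\theta=\xi h\le1$, and let $\phi_\sigma\in Y_\sigma$ interpolate $e^{i\xi x}$. All the operators commute with translation by $h$, so they preserve these modes. Integration over half-cells, with the Hermitian product, gives
$$\frac{(\nabla\phi_{\sigma'},\nabla\phi_\sigma)}{\|\nabla\phi_\sigma\|^2}=\tau_1:=\cos\frac\theta2,\qquad\frac{(\phi_{\sigma'},\phi_\sigma)}{\|\phi_\sigma\|^2}=\tau_0:=\frac{\tau_1(5+\tau_1^2)}{2(1+2\tau_1^2)}.$$
Thus $1-\tau_1\simeq\theta^2$ and
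$$0\le1-\tau_0=\frac{(1-\tau_1)^2(2-\tau_1)}{2(1+2\tau_1^2)}\le C\theta^4.$$
Put $\xi_h=\|\nabla\phi_\sigma\|/\|\phi_\sigma\|\simeq\xi$ and
$$A=\alpha+\sum_jc_j\frac{\xi_h^2}{\xi_h^2+\omega_j^2},\qquad b=\beta\xi_h^2.$$
Then
$$\Lambda_\sigma(\phi_\sigma,\phi_\sigma)=(A+b)\|\phi_\sigma\|^2,\qquad\Lambda_\sigma(\phi_{\sigma'},\phi_\sigma)=(\tau_0A+\tau_1b)\|\phi_\sigma\|^2.$$
The discrete extension of $\phi_\sigma$ of least energy has flux $S\phi_\sigma$ and energy $S\|\phi_\sigma\|^2$. The number $S$ is the same on both sides, and $S\simeq\|\phi_\sigma\|^2_{1/2}\simeq\xi$.

*Accuracy forces $\beta\le Ch$.* Take $u=e^{i\xi x}\chi(\xi y)$, where $\chi$ is smooth, even, supported in $(-1,1)$, and $\chi(0)=1$. The flux of $u$ is zero and $\|u\|_{H^2(\Omega)}\le C\xi^{3/2}$. So the $H^1$ error is at most $C\theta\xi^{1/2}$.

By uniqueness and the symmetry (22), the discrete traces and fluxes are $\hat u\phi_\sigma$ and $\hat p\phi_\sigma$, with the same numbers $\hat u,\hat p$ on both sides. Equation (8) reads
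$$(1+\tau_0)\hat p+\big[(1-\tau_0)A+(1-\tau_1)b\big]\hat u=0. \tag{23}$$
We test the difference of (6) and (1) with the extension of $\phi_\sigma$. We also apply the trace theorem to the error and keep its Fourier coefficient at $\xi$. This gives
$$|\hat p|\le C_1\theta\xi,\qquad\Big|1-\hat u\,\frac{\sin^2(\theta/2)}{(\theta/2)^2}\Big|\le C_1\theta,$$
with $C_1\ge1$ depending only on $C_0$. For small $h$ we can choose $\xi$ such that $1/4\le C_1\theta\le1/2$. Then $|\hat u|\ge1/2$ and $|\hat p|\le\xi/2$. By (23), $\theta^2\beta\xi^2\le C\xi$, that is, $\beta\le Ch\theta^{-3}\le Ch$.

*The bound on $\beta$ limits the speed.* Write the spectral radius as $1-g$. We may assume $g>0$. By (9), the number
$$\rho(\xi)=\frac{\tau_0(A-S)+\tau_1b}{S+A+b}$$
is an eigenvalue of the algorithm. Since $b/S\le C\beta\xi\le C\theta$,
$$g\le1-|\rho(\xi)|\le1-\tau_0+\frac{2\min(A,S)+2b}{S+A+b}\le C\theta+C\min\Big(\frac A\xi,\frac\xi A\Big).$$
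Hence $cg\le A/\xi\le C/g$ whenever $\xi\le cg/h$. On the other hand,
$$\frac A\xi\simeq\frac\alpha\xi+\sum_{j=1}^m\min\Big(\frac{c_j\xi}{\omega_j^2},\frac{c_j}\xi\Big).$$
So at each such $\xi$, one of the $2m+1$ monomials $\alpha/\xi$, $c_j\xi/\omega_j^2$, $c_j/\xi$ lies in $[cg,C/g]$. A given monomial does so only on an interval whose endpoints have ratio at most $Cg^{-2}$. Counting the frequencies $\xi=2\pi2^i\le cg/h$, we find
$$cg/h\le(Cg^{-2})^{2m+1}.$$
Therefore $g^{4m+3}\le Ch$. $\square$

### 4.3. Four subdomains: the logarithm is necessary

Let $\Omega=(-1,1)^2$ be cut into its four quadrants, with the operator $Id-\Delta$ and any degree $M$. The mesh of $\Omega^1=(0,1)^2$ has size $h$ and is symmetric about the diagonal $x=y$. The other meshes are its mirror images. Parametrizing each interface by the distance $x$ to the origin identifies all the $Y_\sigma$ with one space $Y$. We use the spaces $\tilde W_\sigma$ of [14], and drop the index from $\pi_\sigma$ and $N_\sigma$.

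**Theorem 5.** *In this setting, let all sides use the same symmetric positive definite form $\Lambda$ on $Y$, local or not. Then the spectral radius of the algorithm is at least $1-C/|\log h|$, with $C$ independent of $\Lambda$.*

**Proof.** The test function below is of the kind used for lower bounds in iterative substructuring [5]. For $p\in Y$, let $u^\pm\in X^1$ solve (6) with $f=0$, flux $p$ on the horizontal interface, and flux $\pm p$ on the vertical one. Let $Z_\pm p=u^\pm(\cdot,0)+h\pi Np$. The operators $Z_\pm$ are symmetric, and
$$(Z_\pm p,p)=\tfrac12a_1(u^\pm,u^\pm)+h\|Np\|^2.$$
Copy these data to the other quadrants by reflection. The resulting states have $D=0$, so (10) shows that $Z_\pm$ is positive definite.

Each of the two families of states is invariant under the algorithm. Viewing $\Lambda$ as an operator on $Y$, we can write (9) as
$$(I+\Lambda Z_\pm)p^{n+1}=(\Lambda Z_\pm-I)p^n.$$
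So $(\tau-1)/(\tau+1)$ is an eigenvalue of the algorithm for each eigenvalue $\tau>0$ of $\Lambda Z_\pm$. If the spectral radius is $1-g$ with $g>0$, all these $\tau$ lie in $[g/2,2/g]$. In the sense of quadratic forms, this gives
$$Z_+\le\frac2g\Lambda^{-1}\le\frac4{g^2}Z_-. \tag{24}$$

Let $L=|\log h|$ and $p=\pi\big(1/(x+h)\big)$, so that $h\|Np\|^2\le1$. The function $u^-$ vanishes on the diagonal. Integration along circular arcs gives $\int_0^1u^-(x,0)^2\,dx/x\le Ca_1(u^-,u^-)$. Consequently
$$a_1(u^-,u^-)=2\int_0^1\frac{u^-(x,0)}{x+h}\,dx\le CL^{1/2}a_1(u^-,u^-)^{1/2},$$
and $(Z_-p,p)\le CL$.

Now let $v\in X^1$ be the piecewise linear interpolant of $\max\{0,-\log(\sqrt{x^2+y^2}+h)\}$. Then $a_1(v,v)\le CL$. On the axes the interpolated function is convex, so $v$ lies above it, and
$$a_1(u^+,v)=2\int_0^1\frac{v(x,0)}{x+h}\,dx\ge L^2.$$
Hence $(Z_+p,p)\ge cL^3$, and (24) gives $g\le C/L$. $\square$

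## Appendix A. The multiplier spaces

We prove Lemma 1. For the 2D spaces of [14], the approximation property in (2) is classical [3]. Given $\mu\in\tilde W_\sigma$, let $v\in Y^0_\sigma$ agree with $\mu$ at all Gauss–Lobatto nodes except the two ends of $\Gamma$. Then $v=\mu$ on the inner intervals, and $\|v\|\le C\|\mu\|$. On an end interval, $\mu v$ has degree at most $2M-1$, so the Gauss–Lobatto rule with $M+1$ nodes integrates it exactly. The result is a positive combination of the values of $\mu^2$ at $M$ nodes, which is the square of a norm on polynomials of degree $M-1$. By scaling, $(\mu,v)\ge c\|\mu\|^2$.

For general $d$ and $M$, let $H=n_0h_\sigma$, where $n_0$ is fixed below and $h_0$ is so small that $H\le\operatorname{diam}\Gamma$. Take a maximal $H$-separated subset of $\Gamma$, and its Voronoi cells $Q$ in $\Gamma$. They are convex and have diameter at most $2H$. Since $\Gamma$ is convex, each contains a ball of radius $2c_0H$, with $c_0$ depending only on $\Gamma$. Let $\tilde W_\sigma$ consist of the functions that are polynomials of degree at most $M-1$ on each cell. The approximation property follows from the Bramble–Hilbert lemma and interpolation between Sobolev spaces.

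Let $\chi_Q$ be a cut-off function with values in $[0,1]$ and Lipschitz constant $C/H$. We take it equal to $1$ on the concentric ball of radius $c_0H/2$, and supported in that of radius $c_0H$. For $\mu\in\tilde W_\sigma$, put $v^*=\sum_Q\chi_Q\mu$. Then $\|v^*\|\le\|\mu\|$. By equivalence of norms on polynomials, $(\mu,v^*)\ge c\|\mu\|^2$, and the Lipschitz constant of $v^*$ on $Q$ is at most $CH^{-1}|Q|^{-1/2}\|\mu\|_{L^2(Q)}$.

If $n_0>1/c_0$, every element that meets the support of $\chi_Q$ lies in $Q$. The Lagrange interpolant $v\in Y^0_\sigma$ of $v^*$ therefore satisfies $\|v-v^*\|\le C\|\mu\|/n_0$. These constants do not depend on $n_0$, so the first inequality of (2) holds for a large fixed $n_0$. $\square$

## Appendix B. Estimates near the boundary of an interface

We prove Lemma 2. For (3), write $h=h_\sigma$ and $\chi=\min(1,d_\Gamma/h)$. Then
$$\int_\Gamma\frac{|\chi(x)-\chi(y)|^2}{|x-y|^d}\,dy\le\frac C{d_\Gamma(x)+h},\qquad\frac{\chi^2}{d_\Gamma}\le\frac2{d_\Gamma+h}.$$
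If $d_\Gamma(x)\le2h$, the first bound follows from $|\chi(x)-\chi(y)|\le\min(1,|x-y|/h)$. Otherwise it holds because the integrand vanishes unless $|x-y|\ge d_\Gamma(x)/2$. Using the Slobodeckij form of the $H^{1/2}$ norm, we deduce
$$\|\chi v\|_{H^{1/2}_{00}(\Gamma)}\le C\|v\|_{1/2,h}.$$
Since $\chi=1$ where $d_\Gamma\ge h$, we also have $\|v-\chi v\|^2\le2h\|v\|^2_{1/2,h}$.

Extend $\chi v$ by zero to $\partial\Omega^k$ and lift it continuously to $H^1(\Omega^k)$. Let $V$ be the Scott–Zhang interpolant [25] of this lifting, chosen to preserve zero values on the closure of $\partial\Omega^k\setminus\Gamma$. This interpolant is stable in $H^1$, and its error in $L^2(\Gamma)$ is at most $Ch^{1/2}$ times the $H^1$ norm of the lifting. This proves (3).

For (4), let $L=|\log h|\ge2$. In one variable we have the Sobolev inequality $\|v\|^2_{L^{2L}(\mathbb R)}\le CL\|v\|^2_{H^{1/2}(\mathbb R)}$. On a fixed interval $(0,a)$, Hölder's inequality with exponents $L$ and $L/(L-1)$ then gives
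$$\int_0^a\frac{v^2}{x+h}\,dx\le\|v\|^2_{L^{2L}(\mathbb R)}\;h^{-1/L}\Big(\int_0^a\frac{dx}{x+h}\Big)^{1-1/L}\le CL^2\|v\|^2_{H^{1/2}(\mathbb R)}.$$
After extending $v$ to the line, this settles the case $d=2$.

For $d=3$, the function $d_\Gamma$ is the minimum of the distances to the lines that carry the edges of $\Gamma$. So it suffices to treat one edge, say on $x=0$. Extend $v$ to $\mathbb R^2$, apply the last inequality for each $y$, and integrate in $y$. By Plancherel's theorem, $\int\|v(\cdot,y)\|^2_{H^{1/2}(\mathbb R)}\,dy\le C\|v\|^2_{H^{1/2}(\mathbb R^2)}$, which proves (4). $\square$
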